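# The Optimal Error Floor of Private Distributed Optimization with Gaussian Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that optimize jointly over an observable network can protect their data by adding Gaussian noise to every message. Showkatbakhsh, Karakus and Diggavi showed that the privacy of such a scheme is controlled by a single budget $\alpha$, the sum over rounds of the squared ratio of sensitivity to noise. For strongly convex costs on $\mathbb R^p$ they obtained a mean-squared error floor of order $p/\alpha$. We determine how fast this floor can vanish over all interactive protocols with the same budget. For $p\ge3$ the answer is $\exp\big(-(1+o(1))\frac{\alpha}{2(p+2)}\big)$. The lower bound allows any number of rounds and any encoding of the data. It is attained on every connected network if the Hessians are Lipschitz, and in the limit of many nodes without that assumption. For $p\le2$ we place the optimal exponent between $1/9$ and $1/8$.

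## I. Introduction

When several parties fit a model to confidential records, the messages they exchange can reveal those records. We consider $N$ nodes that minimize $\sum_{i\in[N]}f_i(x)$ over $\mathcal X\subset\mathbb R^p$. Only node $i$ knows $f_i$, and an eavesdropper reads all traffic.

Showkatbakhsh, Karakus and Diggavi [1] studied consensus gradient descent with Gaussian noise in this setting. Suppose that round $t$ has conditional sensitivity $\Delta(t)$ and noise scale $M_t$. Their first theorem gives $(\epsilon,\delta)$-differential privacy (DP) when

$$\sum_t \frac{\Delta(t)^2}{M_t^2}\le\alpha, \tag{1}$$

with $\alpha=\epsilon^2/(\epsilon+2\log(2/\delta))$. Their second theorem bounds the limiting error by $O(pG^2/(\mu^2\alpha))$, where $G$ bounds the gradients and $\mu$ is the strong convexity parameter. The advantage they claim over the pure-DP analysis of [2] is that this floor vanishes as privacy weakens.

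We ask how fast the floor can vanish for any algorithm satisfying (1). The relevant range is $\alpha>2p$, since otherwise the bound of [1] is no better than ignoring the data (Remark 1). Our contributions are the following.

- Every protocol satisfying (1) has error at least $\frac{G^2}{\mu^2N}e^{-\alpha/(2(p+2))}$, up to a factor polynomial in $\alpha/p$ (Theorem 1).
- For $p\ge3$ and Lipschitz Hessians, this exponent is attained for every network and every condition number (Theorem 2).
- Under the assumptions of [1] alone, both the exponent and the factor $1/N$ are attained for $p\ge3$, up to an additive $O(N^{-2})$ term (Theorem 3).

**Related work.** Later consensus methods also have floors polynomial in $1/\epsilon$, see for example [3]. The federated minimax bounds of [4] concern $\alpha<1$. Exponentially small error is known for non-Gaussian mechanisms: the staircase mechanism has variance of order $e^{-2\epsilon/3}$ for a scalar query [5].

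Condition (1) is a hard constraint on signalling over a Gaussian channel with feedback, and the closest results come from information theory. Without feedback, Burnashev [6] found the optimal mean-square exponent for a scalar parameter, which is $1/12$ in our units. Converse bounds based on Gallager's function $E_0$ are reviewed in [7]. Our lower bound adapts this type of argument, in the form used by Arıkan [8].

Our main contribution is that this bound can be attained. The Schalkwijk–Kailath feedback scheme [9] controls only average energy, so it does not apply under (1). Sahai's focusing bound [10] is the analogous converse for discrete channels. He attains it for erasure channels and for channels with positive zero-error capacity. On other channels his scheme reserves time for control messages and reaches $(1/E_0(r)+1/E_0(1))^{-1}$. Here $E_0(r)=r/(4(1+r))$ and $r=2/p$, so that expression equals $1/(2(p+6))$. We remove this loss although no message can be sent without error.

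The construction borrows confirmation tests from [11], backtracking from [12], and a dedicated alarm signal from [13]. The optimization steps use quantized preconditioning [14] and gradient anchoring [15].

**Paper organization.** Section II gives the model and the algorithm. Section III states the results and Section IV proves them, with the lemmas proved in the Appendix. Section V compares exponents and Section VI concludes.

## II. Background and Problem Formulation

### A. Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all neighboring inputs $D,D'$ and all events $S$.

Let $Q$ be the standard Gaussian tail function.

**Proposition 1** ([16], [17]). *For an adaptive sequence of Gaussian mechanisms satisfying (1), distinguishing two neighboring inputs is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\sqrt\alpha,1)$. The sequence is therefore $(\epsilon,\delta)$-DP if*

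$$\delta\ge Q\Big(\frac{\epsilon}{\sqrt\alpha}-\frac{\sqrt\alpha}2\Big)-e^\epsilon Q\Big(\frac{\epsilon}{\sqrt\alpha}+\frac{\sqrt\alpha}2\Big).$$

*For a single Gaussian mechanism with equality in (1), this condition is also necessary.*

For fixed $\delta\in(0,1)$, the largest such $\alpha$ is $(2+o(1))\epsilon$ as $\epsilon\to\infty$.

### B. Problem Formulation

Write $F=\frac1N\sum_if_i$. The first two assumptions are those of [1].

**Assumption 1 (Domain).** $\mathcal X$ is compact and convex, and contains a point $x^*$ with $\nabla F(x^*)=0$.

**Assumption 2 (Costs).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex on a neighborhood of $\mathcal X$, and $\|\nabla f_i\|\le G$ on $\mathcal X$.

**Assumption 3 (Hessians).** Each $\nabla^2f_i$ exists and is $L_2$-Lipschitz on $\mathcal X$.

**Definition 2 (Gaussian protocol).** A Gaussian protocol has finitely many rounds. In round $t$, node $i$ computes $x_i(t)\in\mathbb R^{d_t}$ from $f_i$, the earlier messages and a public random seed. It broadcasts $y_i(t)=x_i(t)+n_i(t)$, where the noises $n_i(t)\sim\mathcal N(0,M_t^2I)$ are independent. The output $\hat x$ is a function of the messages and the seed.

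The conditional sensitivity $\Delta(t)$ is the supremum of the change in $x_i(t)$ caused by replacing $f_i$, taken over all nodes, seeds and message histories. The protocol has *budget* $\alpha$ if (1) holds.

The algorithm of [1] is a Gaussian protocol when its final consensus stage starts from the last noisy messages.

**Adversary model.** The adversary sees every message and the seed. Relaying a message reveals nothing further, so on a connected graph we may assume that all nodes see all messages. Two inputs are neighbors if they differ in one cost $f_i$. The sensitivity bound of [1] already holds for this relation. Our lower bound uses one record per node, so it also holds for record-level neighbors.

For fixed $N,p,G,\mu,L$, define

$$\mathcal R(\alpha)=\sup_{\mathcal X}\ \inf_{\text{budget }\alpha}\ \sup_{f_1,\dots,f_N}\mathbb E\|\hat x-x^*\|^2$$

under Assumptions 1 and 2. Let $\mathcal R_2(\alpha)\le\mathcal R(\alpha)$ be the same quantity when Assumption 3 also holds.

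### C. Overview of the algorithm

The algorithm simulates a noiseless conversation in which all nodes repeatedly announce symbols from $[K]$. A *word* is a finite sequence of letters from $[K]^N$. For every word $v$, node $i$ privately knows the symbol $j_i(v)$ that it would announce next. The *true words* are $v_0=\varnothing$ and

$$v_{k+1}=\big(v_k,\,(j_1(v_k),\dots,j_N(v_k))\big).$$

Let $h(v)$ be the length of the longest true prefix of $v$. Node $i$ *objects* to $v$ if, after some proper prefix $u$, the word $v$ attributes to it a symbol other than $j_i(u)$. A word is true exactly when nobody objects.

The parameters are $r\in(0,4/5)$ and a positive even integer $\tau$. Put

$$s=\frac1{1+r},\qquad D_0=\frac{r}{4(1+r)}<\frac19,\qquad Z=e^{D_0\tau/2}.$$

Messages lie in $\mathbb R^{K+1}$, with basis $e_0,\dots,e_K$, and $M_t=1$. To *vote*, a node sends $-e_0/2$ if it objects to the current word and $e_0/2$ otherwise. The received vote is coordinate $0$ of the noisy message.

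The public state consists of a word $v$ of length $k$, a mode (*advance* or *check*), weights $w^l_{ij}>0$ for $0\le l\le k$, $i\in[N]$, $j\in[K]$, and positive integer credits $c_1,\dots,c_k$.

**Algorithm 1.** Start in advance mode with the empty word and all weights $1/K$. Repeat the following step. After $T$ rounds, discard any unfinished step and output $v$.

1. *Transmit.* In check mode, each node $i$ votes $\tau/2$ times, and $g_i$ is the sum of its received votes. In advance mode, node $i$ sends $e_{J_i}/\sqrt2$ for $\tau$ rounds, where $J_i=0$ if it objects and $J_i=j_i(v)$ otherwise. With $Y_i$ the sum of these noisy messages, set
$$g_i=\frac\tau4-\frac{Y_{i0}}{\sqrt2},\qquad \tilde w_{ij}=w^k_{ij}\exp\Big(\frac{sY_{ij}}{\sqrt2}-\frac{s^2\tau}4\Big).$$
2. *Test.* While $|g_i|<3\log Z$, node $i$ votes and adds the received vote to $g_i$. Nodes that have finished send $0$. The test passes if all final $g_i$ are positive.
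3. *Update.*
   - Advance and fail: switch to check mode.
   - Check and pass: switch to advance mode.
   - Check and fail: if $k\ge1$, decrease $c_k$ by one. If it reaches zero, delete level $k$ and the last letter of $v$.
   - Advance and pass: set $w^k=\tilde w$, increase $c_k$ by one if $k\ge1$, and try to commit.

To try to commit, call $\hat\jmath_i$ a *leader* of node $i$ if

$$\tilde w_{i\hat\jmath_i}\ge Z^8S_i,\qquad S_i=1+\sum_{j\ne\hat\jmath_i}\tilde w_{ij}.$$

If every node has a leader, reset $w^k_{i\hat\jmath_i}=1/2$ and $w^k_{ij}=\tilde w_{ij}/(2S_i)$ for $j\ne\hat\jmath_i$. Then append $(\hat\jmath_1,\dots,\hat\jmath_N)$ to $v$, and give the new level weights $1/K$ and credit $5$.

In advance mode, coordinate $0$ tests the earlier letters while the other coordinates search for the next one. This overlap is what keeps error correction from lowering the exponent.

**Notation.** Norms are Euclidean or operator norms, and logarithms are natural. We write

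$$E_p=\min\Big\{\frac1{2(p+2)},\frac19\Big\},$$

so that $E_p=\frac1{2(p+2)}$ for $p\ge3$.

## III. Main results

We begin with the lower bound.

**Theorem 1.** *Let $u=\frac{\alpha}{2(p+2)}$. For all $N,p\ge1$ and $\alpha>0$,*

$$\mathcal R(\alpha)\ge\mathcal R_2(\alpha)\ge\frac{G^2}{8\mu^2N}\max\Big\{\frac{e^{-u}}{(3+u)^2},\ Q\Big(\frac{\sqrt\alpha}2\Big)\Big\}.$$

The next two theorems attain it.

**Theorem 2.** *For every $\zeta\in(0,1)$ there is a constant $C$, depending on $\zeta$ and the problem parameters but not on $\alpha$, such that*

$$\mathcal R_2(\alpha)\le Ce^{-(1-\zeta)E_p\alpha}.$$

**Theorem 3.** *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$, depending only on $\zeta$, such that for $\alpha\ge p$,*

$$\mathcal R(\alpha)\le C_\zeta\frac{G^2}{\mu^2}\left[\frac{e^{-(1-\zeta)E_p\alpha}}{N}+\Big(\frac L\mu-1\Big)^2\frac{p^2}{N^2\alpha^2}\right].$$

Letting $\zeta\to0$ gives the exact exponent.

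**Corollary 1.** *For $p\ge3$,*

$$\lim_{\alpha\to\infty}\frac{-\log\mathcal R_2(\alpha)}{\alpha}
=\lim_{\alpha\to\infty}\frac{-\log\limsup_{N\to\infty}N\mathcal R(\alpha)}{\alpha}=\frac1{2(p+2)}.$$

*For $p\le2$, all limit points of both ratios lie in $[1/9,1/8]$.*

**Remark 1.** The floor in [1, Theorem 2] is at least $2pG^2/(\mu^2\alpha)$. If $x_0$ minimizes $f_1$ over $\mathcal X$, then $\mu\|x-x_0\|^2\le\langle\nabla f_1(x),x-x_0\rangle$ on $\mathcal X$. Hence $\mathcal X$ lies in a ball of radius $G/\mu$, and its circumcenter has squared error at most $G^2/\mu^2$. The floor of [1] is therefore informative only for $\alpha>2p$.

**Remark 2.** Fix $\delta$ and $p\ge3$. With the calibration of [1], the optimal floor is $e^{-(1+o(1))\epsilon/(2(p+2))}$. With the best calibration of (1), given by Proposition 1, it is $e^{-(1+o(1))\epsilon/(p+2)}$.

On the mean estimation instances that prove Theorem 1, pure $\epsilon$-DP achieves twice the latter exponent. Randomized response on a $\theta$-net of the unit ball has error at most $\theta^2+4(3/\theta)^pe^{-\epsilon}$. For $\theta=3e^{-\epsilon/(p+2)}\le1$, this equals $13e^{-2\epsilon/(p+2)}$. Thus, as privacy weakens, no algorithm certified through (1) can match pure DP on these instances.

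## IV. Privacy and Convergence Analysis

### A. Proof of Theorem 1

Let $\mathcal X$ be the ball of radius $R=G/(2\mu)$ about the origin. Let $f_i(x)=\frac\mu2\|x-Ra_i\|^2$, where the $a_i$ are independent with law $\nu$ on the unit ball. Assumptions 1–3 hold, and $x^*=\frac RN\sum_ia_i$.

Condition on the seed. The density of the transcript $y$ is a product of $N$ factors, and factor $i$ depends on the data only through $a_i$. The $a_i$ are therefore independent given $y$, so

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{R^2}{N^2}\sum_i\mathbb E\big\|a_i-\mathbb E[a_i\mid y]\big\|^2. \tag{2}$$

If $\nu$ is uniform on two antipodal unit vectors, each summand is at least $Q(\sqrt\alpha/2)$ by Proposition 1. This gives the second bound.

For the first bound, let $\nu$ be uniform on the ball. Fix $i$ and the data of the other nodes. Let $P_t(y\mid a)$ be the density of the first $t$ rounds when $a_i=a$. With $q=p/(p+2)$, set

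$$A_t=\int\Big(\int P_t(y\mid a)^q\,\nu(da)\Big)^{1/q}dy,\qquad A_0=1.$$

Fix the history before round $t$. Let $x^a$ be the signal of node $i$, and let $\pi$ be the probability measure proportional to $P_{t-1}^q\,\nu$. Write $\bar x=\int x^a\,\pi(da)$, and let $\phi_x$ be the density of $\mathcal N(x,M_t^2I)$. The inequalities of Hölder and Jensen give

$$\begin{aligned}
\Big[\int\Big(\int\phi_{x^a}^q\,\pi(da)\Big)^{1/q}dy\Big]^q
&\ge\iint\phi_{x^a}^q\phi_{\bar x}^{1-q}\,dy\,\pi(da)\\
&\ge\exp\Big(-\frac{q(1-q)}{2M_t^2}\int\|x^a-\bar x\|^2\pi(da)\Big).
\end{aligned}$$

The last integral equals $\frac12\iint\|x^a-x^{a'}\|^2\pi(da)\pi(da')$, which is at most $\Delta(t)^2/2$. Given the history, the messages of the other nodes do not depend on $a$ and integrate out. Thus $A_t\ge A_{t-1}e^{-(1-q)\Delta(t)^2/(4M_t^2)}$. By (1), the final value satisfies $A_T\ge e^{-u}$.

Now let $\hat a(y)$ be any estimator, and put $\psi=\|a-\hat a\|^2+\rho^2$ with $\rho\in(0,1)$. A ball of radius $z$ has $\nu$-measure at most $z^p$, so

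$$\int\psi^{-p/2}d\nu\le\int_0^{\rho^{-p}}\min\{1,1/\lambda\}\,d\lambda=1+p\log\tfrac1\rho\le\big(1+\log\tfrac1\rho\big)^p.$$

Hölder's inequality gives $(\int P_T^q\,d\nu)^{1/q}\le(\int P_T\psi\,d\nu)(\int\psi^{-p/2}d\nu)^{2/p}$. Integrating over $y$,

$$e^{-u}\le\big(1+\log\tfrac1\rho\big)^2\big(\mathbb E\|a-\hat a\|^2+\rho^2\big).$$

Take $\rho=e^{-u-2}$. Since $(3+u)^2e^{-u}\le9$, we get $\mathbb E\|a-\hat a\|^2\ge e^{-u}/(2(3+u)^2)$. Substituting in (2) completes the proof. ∎

### B. Analysis of Algorithm 1

Both upper bounds rest on the following result.

**Proposition 2.** *For $\zeta\in(0,1)$ and $N\ge1$ there are $\theta\in(0,1/2]$ and $C$, depending only on $\zeta$ and $N$, with the following property. For every $p$ and $K=\lfloor(7/\theta)^p\rfloor$, one can choose $r,\tau$ so that Algorithm 1 has budget $T$ and, for all maps $j_1,\dots,j_N$,*

$$\mathbb E\,\theta^{2h(v)}\le Ce^{-(1-\zeta)E_pT}.$$

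*Proof.* The type of each round is public. In every round, the possible signals of a node have diameter at most $1$. The budget is therefore $T$.

Take $r=(1-\zeta/2)\min\{2/p,4/5\}$. Then $D_0\ge(1-\zeta/2)E_p$, and $1/9-D_0$ has a positive lower bound depending only on $\zeta$. Below, $C$ denotes constants depending only on $\zeta$ and $N$, and in particular not on $\tau$ or $K$.

Call the verdict of a test *wrong* if it passes while someone objects, or fails while nobody does.

**Lemma 1.** *Given the state, the number $\sigma$ of rounds in the test satisfies*

$$\mathbb Ee^{D_0\sigma}\le C,\qquad \mathbb E[e^{D_0\sigma};\text{ wrong}]\le CZ^{-3}.$$

We next define a potential. Let $\omega=Z^{-10}K^{-r}$ and $h=h(v)$. Let $m=\sum_{l>h}c_l$ be the credit held by false levels, and set

$$U=\sum_i\sum_{j\in[K]\setminus\{J_i\}}w^k_{ij},\qquad
\Phi=\omega^h\sum_i\big(w^h_{i,j_i(v_h)}\big)^{-r},\qquad
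\Lambda=\sum_{l=0}^{h-1}\omega^lZ^{-2(c_{l+1}+\dots+c_h)}.$$

Here $U$ accounts for the risk of a false commitment, $\Phi$ for the remaining search, and $\Lambda$ for the risk of deleting true letters. Define

$$\Psi=(1+U)(\Phi+\Lambda),\qquad
V=\begin{cases}\Psi&\text{in advance mode with }m=0,\\ Z^{m+3}\Psi&\text{in advance mode with }m\ge1,\\ Z^{m+1}\Psi&\text{in check mode.}\end{cases}$$

**Lemma 2.** *In every state, $V\ge\Psi\ge Z^{-8}\omega^h$. Given the state and the length and verdict of the test, the next potential $V'$ has expectation at most the following.*

| Mode | Correct verdict | Wrong verdict |
|---|---|---|
| advance | $CZ^{-2}V$ | $CZV$ |
| check | $CZ^{-1}V$ | $CZ^2V$ |

Let $\ell$ be the number of rounds in a step. Then $e^{D_0\ell}$ equals $Z^2e^{D_0\sigma}$ in advance mode and $Ze^{D_0\sigma}$ in check mode. When the two lemmas are combined, the powers of $Z$ cancel in all four cases:

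$$\mathbb E[e^{D_0\ell}V'\mid\text{state}]\le C_1V,\qquad C_1=C_1(\zeta,N)\ge1.$$

Let $\tau$ be the least even integer with $\zeta D_0\tau/4\ge\log(2C_1)$, and let $D=(1-\zeta/2)D_0\ge(1-\zeta)E_p$. Write $t_n$ and $V_n$ for the time and the potential after $n$ steps. Since $\ell\ge\tau/2$, we have $\mathbb E[e^{Dt_n}V_n]\le2^{-n}V_0$. Also $V_0\le N(N+1)K^r$.

The output is the word after step $n$, where $t_n\le T<t_{n+1}$. Hence

$$\mathbb E\,\omega^{h(v)}\le Z^8\sum_{n\ge0}\mathbb E\big[V_ne^{D(t_{n+1}-T)}\big]\le CZ^{10}K^re^{-DT}.$$

The choice of $\tau$ gives $Z\le\bar Z:=2(2C_1)^{2/\zeta}$. Define $\theta$ by $\theta^\zeta=\bar Z^{-10}/49$. Since $rp\le2-\zeta$, we have $K^r\le49\,\theta^{\zeta-2}$. Thus $\omega\ge\theta^2$, and the prefactor $Z^{10}K^r$ is at most $\theta^{-2}$. ∎

### C. Proof of Theorem 2

Take $\theta$ and $K$ from Proposition 2. We construct a conversation whose error contracts by $\theta$ with each letter. Choose $\rho>0$ with $L_2\rho\le\mu\theta/16$.

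First, each node reports rounded gradients and Hessians on a finite net of $\mathcal X$. Let $z_0$ be the net point with the smallest reported average gradient, and let $\hat g_{i,0}$ and $H_i$ be the reports there. Recall that $\mu\|z-x^*\|\le\|\nabla F(z)\|\le L\|z-x^*\|$. With a fine enough net and rounding, we obtain

$$\|H_i-\nabla^2f_i(x)\|\le\mu\theta/4\qquad\text{for all }x\in\mathcal X\text{ with }\|x-x^*\|\le\rho,$$

as well as the case $k=0$ of

$$\|z_k-x^*\|\le\rho\theta^k,\qquad\|\hat g_{i,k}-\nabla f_i(z_k)\|\le\mu\rho\theta^{k+1}/4. \tag{3}$$

This takes $k_1$ letters. The number $k_1$ does not depend on the data or on $\alpha$, and by Remark 1 it is bounded uniformly in $\mathcal X$.

Let $H$ and $\hat g_k$ be the averages of $H_i$ and $\hat g_{i,k}$, so that $\|H^{-1}\|\le2/\mu$. Set

$$z_{k+1}=\mathrm{Proj}_{\mathcal X}(z_k-H^{-1}\hat g_k).$$

If (3) holds at $k$, then

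$$\|z_{k+1}-x^*\|\le\frac2\mu\Big(\|H(z_k-x^*)-\nabla F(z_k)\|+\|\nabla F(z_k)-\hat g_k\|\Big)\le\rho\theta^{k+1}.$$

The public prediction $\hat g_{i,k}+H_i(z_{k+1}-z_k)$ is then within $\frac34\mu\rho\theta^{k+1}$ of $\nabla f_i(z_{k+1})$. The ball of this radius about the prediction has a $\frac14\mu\rho\theta^{k+2}$-net with at most $\lfloor(1+6/\theta)^p\rfloor\le K$ points. Node $i$ announces the net point nearest to its gradient, which becomes $\hat g_{i,k+1}$. This proves (3) along the true words.

Use the same rules on false words, but set $z_{k+1}=z_k$ whenever the step is undefined or longer than $2\rho\theta^k$. This never happens on true words. Assign the estimate $z_k$ to a word of length $k_1+k$, and a fixed point of $\mathcal X$ to shorter words.

If $h(v)=k_1+k$, the estimate assigned to $v$ has error at most $\rho\theta^k+\sum_{l\ge k}2\rho\theta^l\le5\rho\theta^k$. If $h(v)<k_1$, the error is at most $2G/\mu$. In both cases it is at most $C\theta^{h(v)}$, with $C$ independent of $\alpha$. Proposition 2 with $T=\lfloor\alpha\rfloor$ finishes the proof. ∎

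### D. Proof of Theorem 3

We need an unbiased version of Algorithm 1 and a descent estimate.

**Lemma 3.** *Let $\alpha\ge p/2$. A node holding $u\in\mathbb R^p$ with $\|u\|\le1$ has a protocol of budget $\alpha$ whose output satisfies $\mathbb E\hat u=u$ and $\mathbb E\|\hat u-u\|^2\le C_\zeta e^{-(1-\zeta)E_p\alpha}$.*

**Lemma 4.** *Consider $T$ projected gradient steps from $z^\circ\in\mathcal X$ along directions $\nabla F(z_t)+e+\xi_t$, where $e$ is fixed. Suppose that, given the past, $\xi_t$ has mean zero and second moment at most $\mu^2T(a+b\|z_t-x^*\|^2)$. There are step sizes depending only on $\mu,b,T$ for which the last iterate $z$ satisfies*

$$\mathbb E\|z-x^*\|^2\le4a+\Big(4b+\frac1T\Big)\|z^\circ-x^*\|^2+\frac{2\|e\|^2}{\mu^2}+\frac{4(G+\|e\|)^2}{\mu^2T}.$$

Let $\alpha'=\zeta\alpha/4$ and let $T$ be large.

**Stage I.** Run $T$ gradient steps at a common iterate $z_t$. Node $i$ sends $\nabla f_i(z_t)/(2G)$ with $M_t^2=T/\alpha'$, and the direction is $2G$ times the average message. This uses budget $\alpha'$. Apply Lemma 4 with $e=0$, $b=0$ and $a=4pG^2/(\mu^2N\alpha')$. For large $T$, the resulting point $z^\circ$ satisfies

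$$\mathbb E\|z^\circ-x^*\|^2\le\frac{17pG^2}{\mu^2N\alpha'}.$$

**Stage II.** The nodes independently apply Lemma 3 to $\nabla f_i(z^\circ)/G$, with budget $(1-\zeta/2)\alpha$ and with $\zeta/2$ in place of $\zeta$. Let $\hat g$ be $G$ times the average output, and let $e=\hat g-\nabla F(z^\circ)$. Given $z^\circ$, the errors are independent and centered, so

$$\mathbb E\|e\|^2\le C_\zeta G^2e^{-(1-\zeta)E_p\alpha}/N.$$

**Stage III.** The map $\varphi_i(z)=\nabla f_i(z)-\mu z$ is $(L-\mu)$-Lipschitz on $\mathcal X$. Restart from $z^\circ$ and put $B_t=2(L-\mu)\|z_t-z^\circ\|$. Node $i$ sends $(\varphi_i(z_t)-\varphi_i(z^\circ))/B_t$, or $0$ if $B_t=0$, with $M_t^2=T/\alpha'$. The sensitivity is at most $1$, so $T$ rounds use budget $\alpha'$. Move along

$$\hat g+\mu(z_t-z^\circ)+\frac{B_t}N\sum_iy_i(t)=\nabla F(z_t)+e+\xi_t.$$

Conditionally on the first two stages, Lemma 4 applies with $b=8(L/\mu-1)^2p/(N\alpha')$ and $a=b\|z^\circ-x^*\|^2$. The final error is at most

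$$8b\,\mathbb E\|z^\circ-x^*\|^2+\frac{2\,\mathbb E\|e\|^2}{\mu^2}+O(1/T).$$

The three budgets sum to $\alpha$, and taking $T$ large proves the theorem. ∎

## V. Numerical Comparison

The table lists the exponent $E$ in an error of the form $e^{-(E+o(1))\alpha}$ for distributed mean estimation. The entries are evaluations of formulas. The second row is the classical scheme without feedback (see [7]), whose exponent is $1/12$ for $p=1$ and $1/(2(\sqrt p+\sqrt2)^2)$ for $p\ge2$.

| | $p=1$ | $p=2$ | $p=3$ | $p=10$ |
|---|---|---|---|---|
| Bound of [1] | 0 | 0 | 0 | 0 |
| Quantization with orthogonal signals | 0.083 | 0.063 | 0.051 | 0.024 |
| Achieved by Theorems 2 and 3 | 0.111 | 0.111 | 0.100 | 0.042 |
| Limit from Theorem 1 | 0.125 | 0.125 | 0.100 | 0.042 |

## VI. Conclusion

Under the privacy condition of [1], and for $p\ge3$, the floor $p/\alpha$ can be improved to $\exp(-(1+o(1))\frac{\alpha}{2(p+2)})$ and no further. We have not determined the exact exponent for $p\le2$, nor for a fixed network with $L>\mu$ when Assumption 3 fails. Algorithm 1 uses signals of dimension exponential in $p$ and has large constants, so an efficient construction also remains open.

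## Appendix

*Proof of Lemma 1.* By symmetry, consider a node that does not object. In either mode its statistic starts with law $\mathcal N(\tau/4,\tau/2)$ and then has independent $\mathcal N(1/2,1)$ increments. Let $g(t)$ be this walk and $\sigma_i$ its stopping time. For $\lambda\in\{1/3,2/3\}$, the process $e^{t/9-\lambda g(t)}$ is a martingale with mean $e^{-\tau/18}\le Z^{-1}$.

With $\lambda=1/3$, Markov's inequality gives

$$\mathbb P[\sigma_i>t]\le\mathbb P[g(t)<3\log Z]\le e^{-t/9},$$

so $\mathbb Ee^{D_0\sigma_i}\le C$. Let $W_i$ be the event that the walk stops with the wrong sign. On $W_i$ we have $e^{-2g(\sigma_i)/3}\ge Z^2$. Optional stopping with $\lambda=2/3$ therefore gives $\mathbb E[e^{\sigma_i/9};W_i]\le Z^{-3}$.

The walks of different nodes are independent, $e^{D_0\sigma}\le\sum_ie^{D_0\sigma_i}$, and a wrong verdict implies some $W_j$. Summing over $i$ and $j$ proves both bounds. ∎

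*Proof of Lemma 2.* Two invariants follow from the algorithm. At each level below $k$, every node's weights sum to at most $1$, and its committed symbol has weight $1/2$. At level $k$, some node has no leader. Note also that $U'\le N$ whenever a letter is appended or deleted.

If $m\ge1$, the first invariant gives $\Phi\ge\omega^h$. If $m=0$, some node's true symbol has weight less than $Z^8(1+U)$. As $r\le1$, both cases give $\Psi\ge Z^{-8}\omega^h$.

In advance mode the ratios $\tilde w_{ij}/w^k_{ij}$ are independent of each other and of the test. The Gaussian moment formula gives

$$\mathbb E\,\frac{\tilde w_{ij}}{w^k_{ij}}=1\quad(j\ne J_i),\qquad
\mathbb E\Big(\frac{\tilde w_{ij}}{w^k_{ij}}\Big)^{-r}=e^{-rs\tau/4}=Z^{-2}\quad(j=J_i). \tag{4}$$

Tildes denote quantities computed from $\tilde w$ before any reset.

*Advance, $m=0$.* Failing is the wrong verdict and gives $V'=ZV$. Suppose the test passes, and put $\tilde\Psi=(1+\tilde U)(\tilde\Phi+Z^{-2}\Lambda)$. By (4) and independence, $\mathbb E\tilde\Psi=Z^{-2}\Psi$. There are three possibilities.

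- No letter is appended. Then $V'=\tilde\Psi$.
- The true letter is appended. Then $\Phi'=NZ^{-10}\omega^h$ and $\Lambda'=Z^{-10}(Z^{-2}\Lambda+\omega^h)$. Since $\omega^h\le Z^8\Psi$, we get $V'\le CZ^{-2}\Psi$.
- A false letter is appended. Then $m'=5$ and $V'=Z^8\Psi'$. Consider a node $i$ with a false leader, and let $\tilde w_i^*$ be the weight of its true symbol. We have $1\le S_i\le Z^{-8}\tilde U$ and $\tilde w_i^*\le S_i$. Its term in $\Phi'/\omega^h$ therefore satisfies
$$2^r\le(2S_i/\tilde w_i^*)^r\le2Z^{-8}\tilde U(\tilde w_i^*)^{-r}.$$
Each node with a true leader contributes $2^r$. Hence $\Phi'\le2NZ^{-8}\tilde U\tilde\Phi$. Also $\Lambda'=Z^{-2}\Lambda$ and $Z^{-8}\tilde U\ge1$, so $V'\le C\tilde\Psi$.

Together these give $\mathbb EV'\le CZ^{-2}V$.

*Advance, $m\ge1$.* Failing is correct and gives $V'=Z^{-2}V$. Passing is wrong and leaves $\Phi$ and $\Lambda$ unchanged. If no letter is appended, then $V'=ZV(1+\tilde U)/(1+U)$. Otherwise $m'=m+6$ and $U'\le N$, while $\tilde U\ge Z^8$ because $\tilde U$ includes the leader of an objecting node. In both cases $V'\le CZV(1+\tilde U)/(1+U)$, and (4) gives $\mathbb EV'\le CZV$.

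*Check, $m=0$.* Passing is correct and gives $V'=V/Z$. Failing is wrong. If no letter is deleted, it multiplies $\Lambda$ by at most $Z^2$. If a letter is deleted, then $\Lambda'+\omega^{h-1}=Z^2\Lambda$ and $\Phi'=N2^r\omega^{h-1}$. In both cases $V'\le CZ^2V$.

*Check, $m\ge1$.* Passing is wrong and gives $V'=Z^2V$. Failing is correct. It lowers $m$ by one, preserves $\Phi$ and $\Lambda$, and leaves $U'\le\max\{U,N\}$. Hence $V'\le CV/Z$. ∎

*Proof of Lemma 3.* Lift $u$ to $\bar u=(u,\sqrt{1-\|u\|^2})$ on the sphere $\mathbb S^p$, and take $\theta,K$ from Proposition 2 with $N=1$.

Multiplying the geodesic radius of a cap by $\lambda\ge1$ multiplies its volume by at most $\lambda^p$. By a packing argument, a cap of radius $\pi\theta^k$ has a $\pi\theta^{k+1}$-net with at most $\lfloor(1+2/\theta)^p\rfloor\le K$ points.

Assign an arbitrary center to the empty word. Given the center of a word of length $k$, assign to its children the points of such a net in the surrounding cap, repeating points if necessary. The node's symbol is the child nearest to $\bar u$. The center assigned to $v$ is then within $3\pi\theta^{h(v)}$ of $\bar u$. Algorithm 1 with $T=\lfloor\alpha\rfloor$ therefore returns a unit vector with mean-squared error at most $\beta=C_\zeta e^{-(1-\zeta)E_p\alpha}$.

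Apply this protocol after a public Haar-random orthogonal map, and undo the map at the end. By symmetry the result has mean $\lambda\bar u$, where $\lambda\ge1-\beta/2$ does not depend on $u$. If $\beta\le1$, divide by $\lambda$ and drop the last coordinate. The estimate is unbiased, with error at most $\lambda^{-2}-1\le4\beta$. If $\beta>1$, send $u$ once with noise variance $4/\alpha$ instead. Its error is $4p/\alpha\le8\beta$. ∎

*Proof of Lemma 4.* Number the steps from $t_0=\lceil4bT\rceil+2$ to $t_1=t_0+T-1$, and use step size $\eta_t=2/(\mu t)$. Then $\eta_t^2\mu^2Tb\le\eta_t\mu/2$. Put $d_t=\mathbb E\|z_t-x^*\|^2$ and $B=(G+\|e\|)^2/\mu^2$.

We use nonexpansiveness of the projection, strong convexity, and the inequality $2\|e\|\|z-x^*\|\le\frac\mu2\|z-x^*\|^2+\frac2\mu\|e\|^2$. They give

$$d_{t+1}\le\Big(1-\frac2t\Big)d_t+\frac{4\|e\|^2}{\mu^2t}+\frac{4(Ta+B)}{t^2}.$$

Multiplying by $t(t-1)$ and summing,

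$$d_{t_1+1}\le\frac{(t_0-1)(t_0-2)}{t_1(t_1-1)}\,d_{t_0}+\frac{2\|e\|^2}{\mu^2}+\frac{4T(Ta+B)}{t_1(t_1-1)}.$$

The first coefficient is at most $(t_0-2)/T\le4b+1/T$, and $t_1(t_1-1)\ge T^2$. The claim follows. ∎
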